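# Computational Limits of Adaptive Progressive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accuracies measured on small samples can reveal where a learning curve will converge, but a sampler must know which small samples to take. We analyze progressive sampling when the prior is an explicit table of $K$ concave learning curves, induction on $n$ instances costs $n^c$, and convergence is detected exactly and for free. A randomly shifted geometric schedule ignores the prior and every observed accuracy, yet its expected cost is within a factor $e$ of the best adaptive schedule. We show that guaranteeing any smaller constant is NP-hard, even when some adaptive schedule nearly matches an oracle on every curve. We then give a polynomial-time sampler, which may return to smaller samples, with ratio $e-(\log K)^{-2/3-o(1)}$. The exponent $2/3$ is optimal if learning parity with noise in dimension $d$ requires time $2^{d^{1-o(1)}}$.

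## 1 Introduction

Each run of an induction algorithm serves a progressive sampler in two ways. It may produce the final model, and if it does not, its accuracy is evidence about how much more data is needed. The first purpose favors a few large samples. The second favors many small ones.

Provost, Jensen and Oates [15] show that geometric schedules cost only a constant factor more than an oracle that knows the smallest sufficient sample size. They give a dynamic program for the best fixed schedule under a prior. They also propose revising the schedule as the learning curve is observed, since small samples are a cheap source of information. In their experiments this did not improve on geometric sampling, and they call for better estimates of convergence from partial curves.

In this paper we study how far that proposal can go. We give the sampler the true prior over curves, exact accuracies, and free convergence detection. Three questions remain.

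1. How much can an adaptive schedule save?
2. Can a schedule computed in polynomial time guarantee a constant part of that saving?
3. If not, how much can it guarantee?

We show that adaptation can save a factor arbitrarily close to $e$, and no more. Next, we show that no polynomial-time sampler approximates the best adaptive schedule within a constant below $e$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 1). Thus the dynamic program of [15] already attains the best constant.

We then give a sampler, allowed to take samples in any order, that improves on $e$ by $(\log K)^{-2/3-o(1)}$ for priors with $K$ curves (Theorem 2). Finally, under a strong assumption about noisy parities, we show that this exponent cannot be improved (Theorem 3). Both lower bounds concern worst-case priors. We make no claim about the curves of any particular induction algorithm.

## 2 Adaptive progressive sampling

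Fix a rational $c\ge1$ and let $f(n)=n^c$. An *instance* is a table of $K$ curves $a_\theta:\{1,\dots,N\}\to[0,1]$ with probabilities $p_\theta>0$. Each curve is nondecreasing and concave, hence well behaved in the sense of [15]. Let $n_{min}(\theta)$ be the least $n$ with $a_\theta(n)=a_\theta(N)$. The oracle pays $x=x_\theta=f(n_{min}(\theta))$.

A hidden curve $\theta$ is drawn from the prior. A *run* of size $n$ costs $f(n)$ and returns $a_\theta(n)$. The run *succeeds* if $n\ge n_{min}(\theta)$, and the sampler then stops. A sampler may choose sizes in any order. We call it *increasing* if its sizes always increase, as they do in [15].

**Definition 1** *OPT is the least expected cost of any sampler. An* efficient sampler *is a randomized algorithm that receives the table and chooses its runs in total time polynomial in the size of the table. This time is not charged. The sampler has* ratio *$r$ if its expected cost is at most $r\cdot\mathrm{OPT}$ on every instance.*

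Clearly $\mathrm{OPT}\ge E[x]$, and a deterministic sampler attains OPT. We describe algorithms with real arithmetic, although polynomially many bits of precision suffice.

It is convenient to schedule costs instead of sizes. To *bid* $y$ is to run the largest $n\le N$ with $f(n)\le y$, or to do nothing if $y<1$. A bid costs at most $y$ and succeeds exactly when $y\ge x$. The *scale* of $y$ is the integer $s$ with $e^s<y\le e^{s+1}$.

## 3 Fixed schedules

### 3.1 Geometric schedules

Let $U$ be uniform on $[0,1)$. It is well known that the bids $e^{i+U}$, $i\in\mathbb Z$, cost at most $ex$ in expectation [6]. By averaging over $U$, the best fixed schedule costs at most $eE[x]$. The dynamic program of [15] therefore has ratio $e$.

We will need a version that favors selected scales. For a finite set $F$ of integers and $g\ge0$, let
$$\tau(t)=t+g\sum_{r\in F}\max\{t-r,0\}.$$
The schedule $G(F,g)$ bids, in increasing order, every $e^t$ with $\tau(t)\in\mathbb Z+U$. The bid after $e^t$ is at most $e^{t+1}$, and it depends only on the members of $F$ below $t+1$.

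**Lemma 1** *If $x$ has scale $s$, the expected sum of the bids made by $G(F,g)$ is at most*
$$\Big(e+\frac e2\,g^2|F|^2-\frac ge\,\mathbf 1[s\in F]\Big)x.$$

**Proof:** Let $z=\ln x$, and let $\lambda\in[1,1+g|F|]$ be the left derivative of the convex function $\tau$ at $z$. The failed bids have expected sum
$$\int_{-\infty}^z e^t\tau'(t)\,dt\le\lambda x-ge^s\,\mathbf 1[s\in F],$$
and $e^s\ge x/e$.

For the successful bid $e^t$, the difference $\tau(t)-\tau(z)$ is uniform on $[0,1)$ and is at least $\lambda(t-z)$. That bid therefore has expectation at most $\lambda(e^{1/\lambda}-1)x$.

It remains to bound $\lambda e^{1/\lambda}$. At $\lambda=1$ this function has value $e$ and derivative zero. For $\lambda\ge1$ its second derivative is $e^{1/\lambda}/\lambda^3\le e$. □

### 3.2 When is a prior of little use?

The constant $e$ is optimal on an unbounded range [6]. We need a prior that forces nearly this constant on few scales. For a large integer $L$, put
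$$\delta=L^{-2},\qquad \Lambda=2\lceil L\ln L\rceil,\qquad h(s)=\exp\big(\min\{s,\Lambda-s\}/L\big).$$
Let $Z\in(0,\Lambda]$ satisfy $\Pr(Z>s)=e^{-s}h(s)$ for $0\le s<\Lambda$.

**Lemma 2** *For any fixed sequence of bids that reaches $e^\Lambda$, the expected sum of the bids through the first one of at least $e^Z$ is at least $e(1-3\delta)E[e^Z]$.*

**Proof:** We have $E[e^Z]=1+I$, where $I=\int_0^\Lambda h\ge2L(L-1)\ge L^2$. After useless bids are deleted, the bids are $e^{s_1},\dots,e^{s_k}$ with $0=s_0<\dots<s_{k-1}<\Lambda\le s_k$. The expected sum is $\sum_i h(s_{i-1})e^{s_i-s_{i-1}}$.

For each $s$, one of $\xi=\pm1/L$ satisfies $h(s+r)\le h(s)e^{\xi r}$ for all real $r$. The function $e^{-d}(e^{\xi d}-1)/\xi$ of $d>0$ is largest when $e^{\xi d}=1/(1-\xi)$. Its logarithm there is
$$\frac{1-\xi}{\xi}\ln(1-\xi)=-1+\sum_{j\ge1}\frac{\xi^j}{j(j+1)}\le-1+\frac\xi2+\frac\delta2 .$$
Consequently
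$$\int_s^{s+d}h(v-\tfrac12)\,dv\le h(s)e^{-\xi/2}\,\frac{e^{\xi d}-1}{\xi}\le e^{-1+\delta/2}h(s)e^d .$$
Summing over consecutive bids, the expected sum is at least $e^{1-\delta/2}\int_{-1/2}^{\Lambda-1/2}h\ge e^{1-\delta/2}(I-1)$. Finally, $I-1\ge(1-2\delta)(I+1)$. □

## 4 The optimality of the constant $e$

### 4.1 Hiding the point of convergence

We now build curves whose early accuracies announce $n_{min}$, provided that the right samples are taken. Keep $L,\delta,\Lambda,Z$ as above, and let $q=\Lambda L^2$.

**Definition 2** *A* lock *is a list of distributions $\mu_0,\dots,\mu_q$ on strings in $\Sigma^m$, each given explicitly with at most $R$ support points.*

- *It is $(k,\varepsilon)$-open if there are $k$ positions and a decoder that, for every $i$, recovers $i$ from those positions with probability at least $1-\varepsilon$ under $\mu_i$.*
- *It is $(D,\varepsilon)$-closed if, for every $i$ and every procedure that adaptively reads at most $D$ positions, the answers under $\mu_i$ and $\mu_0$ have total variation distance at most $\varepsilon$.*

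**Lemma 3** *Let $k\le m$ and $D=kL^2$. From a lock one can construct, in time polynomial in $m$, $|\Sigma|$, $R^\Lambda$ and $e^\Lambda$, an instance with $q\le K\le qR^\Lambda$ and the following properties. The constant $C$ depends only on $c$.*

*(i) If the lock is $(k,\delta/(\Lambda D))$-open, an increasing sampler has expected cost at most $(1+C\delta)E[x]$. If it is $(k,0)$-open, this sampler costs at most $(1+C\delta)x$ on every curve.*

*(ii) If the lock is $(D,\delta^2e^{-\Lambda})$-closed, then $\mathrm{OPT}\ge(e-C\delta)E[x]$.*

**Proof:** *The instance.* Let $u=D(6cmL^2)^c$. For $1\le i\le q$ and $1\le j\le\Lambda$, put
$$\nu_i=\lceil(ue^{i\delta})^{1/c}\rceil,\qquad w_j=\lceil(2ue^j/D)^{1/c}\rceil,\qquad W_j=\{w_j,\dots,w_j+2m\},$$
and let $N=\nu_q$. The choice of $u$ ensures that
$$1\le\frac{f(\nu_i)}{ue^{i\delta}}\le1+\delta,\qquad 1\le\frac{f(n)}{2ue^j/D}\le1+\delta\quad(n\in W_j).\tag{1}$$
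Call $\lceil i\delta\rceil$ the *level* of $i$. By (1), the windows $W_j$ are disjoint and increasing, and $W_j$ lies below $\nu_i$ whenever $i$ has level at least $j$.

To draw a curve, let $i=\lceil Z/\delta\rceil$. Then draw independent strings $z_1,\dots,z_\Lambda$, using $\mu_i$ at the level of $i$ and $\mu_0$ at every other level. Identify $\Sigma$ with $\{0,\dots,|\Sigma|-1\}$. Let $z(w_j+2r-1)$ be the $r$th symbol of $z_j$, and let $z(n)=0$ elsewhere. Define
$$A(n)=\frac12+\frac{4nN-n^2}{8N^2}+\frac{z(n)}{16N^2|\Sigma|},\qquad a_\theta(n)=A(\min\{n,\nu_i\}).$$

The quadratic term has first differences above $1/(4N)$ and second differences $-1/(4N^2)$. The last term lies in $[0,1/(16N^2))$. Hence $A$ is strictly increasing and concave, with values in $[0,1]$. So $a_\theta$ is well behaved, $n_{min}=\nu_i$, and
$$ue^Z\le x\le(1+O(\delta))ue^Z.\tag{2}$$
Rounding the prior to rationals with relative error $\delta$ affects only $C$.

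*Part (i).* For $j=1,2,\dots$, run the $k$ designated sizes in $W_j$ in increasing order, and decode. The first time the result $i'$ has level $j$, run $\nu_{i'}$. If that run fails, keep doubling the size, capped at $N$. If no level gives such a result, run $N$.

The runs in $W_j$ cost at most $4\delta ue^j$. If every string decodes correctly, the total is therefore $(1+O(\delta))x$.

Given $i$, some string decodes incorrectly with probability at most $\delta/D$. Even then, the sampler reaches level $j\ge2$ only after failing in $W_{j-1}$, which implies $ue^j=O(Dx)$. Its total cost is thus always $O(Dx)$, and errors add $O(\delta)E[x]$.

*Part (ii).* We turn an optimal deterministic sampler into a random sequence of bids that is independent of $Z$. Extend the sampler so that it runs $N$ after any history that no curve produces. For strings $z=(z_1,\dots,z_\Lambda)$, let $S(z)$ be its sequence of runs when every $n<N$ is answered with $A(n)$ and reported as failing. Its actual runs on the curve $(i,z)$ form a prefix of $S(z)$.

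Convert $S(z)$ to a sequence of bids $B(z)$ as follows.

- A run $n$ outside the windows becomes the bid $f(n)$.
- The first run in $W_j$ becomes the bid $f(\max W_j)$.
- The $D$th run in $W_j$ becomes the bid $(1+\delta)ue^j$.
- Other runs are deleted.

By (1), runs $2,\dots,D$ in $W_j$ cost at least $(1+\delta)ue^j$. So the conversion increases the cost of any prefix by a factor of at most $1+\delta$.

Draw $z^0$ from $\mu_0^\Lambda$, independently of $Z$. Condition on $i$, of level $j$, and give $z$ and $z^0$ the same strings at the other levels. Consider the prefix of $S$ through the $D$th run in $W_j$, or all of $S$ if there is no such run. It depends on at most $D$ adaptively read symbols of the $j$th string. We can therefore couple $z_j$ and $z_j^0$ so that the two prefixes agree except with probability $\delta^2e^{-\Lambda}$.

Suppose they agree. If the sampler succeeds within this prefix, then $B(z^0)$ has succeeded by the same point. Otherwise $B(z^0)$ succeeds by the $D$th run in $W_j$, since $x\le(1+\delta)ue^j$. In both cases its bids sum to at most $1+\delta$ times the sampler's cost.

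To control disagreement, replace by $f(N)$ the first bid of $B(z^0)$ that would bring the total above $f(N)/\delta$. For every $x$, this increases the sum by a factor of at most $1+\delta$ and caps it at $4ue^\Lambda/\delta$. The expected sum is now at most
$$(1+\delta)^2\,\mathrm{OPT}+4\delta u.$$
By Lemma 2 and (2), it is at least $(e-O(\delta))E[x]$. Since $u\le E[x]$, part (ii) follows. □

Lemma 2 bounds the cost of fixed schedules even when the lock is open. The trivial lock, whose single symbol is $i$, thus shows that adaptation can save a factor of $e-O(\delta)$.

### 4.2 No smaller constant is attainable

We use the following consequence of the set cover reduction of Lund and Yannakakis [14]. We include the standard argument because we need a constant uncovered fraction.

**Lemma 4** *For every $B\ge1$ there is $\eta>0$ for which the following is NP-hard. Given a set system and $k$, distinguish the case that $k$ sets cover the universe from the case that any $Bk$ sets leave at least a fraction $\eta$ uncovered.*

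**Proof:** The PCP and parallel repetition theorems [3, 16] give, for each $\gamma>0$, a constant $Q$ for which the following is NP-hard. The input is a biregular bipartite graph with a map $\pi_{vw}:[Q]\to[Q]$ on each edge. An edge is satisfied if its map takes the label of $v$ to that of $w$. One must distinguish inputs where all edges can be satisfied from those where at most a fraction $\gamma$ can. Take $\gamma=1/(64B^2)$. By duplicating vertices, make the graph regular, with $k$ vertices.

The universe consists of the pairs $(vw,b)$, where $vw$ is an edge and $b\in\{0,1\}^Q$. There is one set for each vertex and label. A left vertex with label $a$ covers the incident pairs with $b_{\pi_{vw}(a)}=1$. A right vertex with label $a$ covers the incident pairs with $b_a=0$. A satisfying labeling gives a cover of size $k$.

Any $Bk$ sets give each vertex a list of labels. At most a quarter of the lists are longer than $4B$, so at least half of the edges have two short lists. In the unsatisfiable case, choosing labels at random from the lists shows that at most a fraction $16B^2\gamma=1/4$ of the edges have short lists containing a satisfying pair. So at least a quarter of the edges have no satisfying pair. Each of these leaves some $b$ uncovered, and $\eta=2^{-Q}/4$ works. □

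**Theorem 1** *For every $\varepsilon>0$, it is NP-hard to distinguish instances in which some increasing sampler costs at most $(1+\varepsilon)x$ on every curve from instances in which $\mathrm{OPT}\ge(e-\varepsilon)E[x]$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient sampler has a constant ratio below $e$.*

**Proof:** Fix $L$ with $C\delta\le\varepsilon$, and apply Lemma 4 with $B=L^2$. Choose a constant $T$ with $(1-\eta)^T\le\delta^2e^{-\Lambda}$.

To draw from $\mu_i$, choose $T$ independent uniform elements of the universe. Attach to them $T$ shares in $\mathbb Z_{q+1}$, uniform subject to summing to $i$. The string has one position for each set. Its symbol there is a $T$-tuple that shows the share of each chosen element lying in the set, and a blank for each other element. Both $R$ and the instance of Lemma 3 have polynomial size.

If $k$ sets cover the universe, their positions reveal every share, so the lock is $(k,0)$-open.

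Otherwise, consider a procedure that reads at most $D=kL^2$ positions. Compare $\mu_i$ with an ideal experiment in which all shares are independent and uniform. Answers that leave some share hidden have the same probability in both. The distance between the answers under $\mu_i$ and $\mu_0$ is therefore at most the ideal probability that every share is revealed.

In the ideal experiment, let $y\ge\eta$ be the fraction of the universe not yet covered, and let $v$ be the number of hidden shares. Given the answers, the elements carrying these shares are independent and uniform on the uncovered part. If the next position reduces $y$ to $y'$, each share stays hidden with probability $y'/y$. With the convention $0^0=1$,
$$E\Big[\big(1-\tfrac{\eta}{y'}\big)^{v'}\Big]=\Big(1-\tfrac{y'}y+\tfrac{y'}y\big(1-\tfrac\eta{y'}\big)\Big)^v=\big(1-\tfrac\eta y\big)^v .$$
So $(1-\eta/y)^v$ is a nonnegative martingale. It starts at $(1-\eta)^T$ and equals one when $v=0$. Hence the lock is $(D,(1-\eta)^T)$-closed, and Lemma 3 gives the first statement.

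The cost of an efficient sampler is polynomially bounded, and $E[x]\ge1$. Polynomially many simulations therefore estimate its expected cost to within $\varepsilon E[x]$. If its ratio is a constant below $e$ and $\varepsilon$ is small, the estimate separates the two cases. □

## 5 How much can efficient adaptation gain?

Theorem 1 leaves room for a gain that vanishes as $K$ grows. An informal count suggests its size. Suppose that OPT exceeds the oracle's cost by a fraction $\delta$. Concealing the point of convergence at one scale then uses about $1/\delta$ of the $\log_2K$ bits that identify a curve. So only about $\delta\log K$ scales can be concealed, and on that many scales Lemma 1 gains about $(\delta\log K)^{-2}$. Plain geometric sampling gains about $\delta$ relative to OPT. The two gains balance at $\delta=(\log K)^{-2/3}$.

### 5.1 Forecasting convergence

Fix an integer $H\ge1$ and $0<\rho\le1/10$, and let $\sigma=\rho^3/(2H)$. The forecaster works in stages $s=-1,0,1,\dots$, and stage $s$ has tolerance $t=\sigma e^s$. A forecast $\hat n$ at that stage is *correct* if $x\le f(\hat n)\le x+t$.

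The forecaster maintains a set $V$ of curves, initially all of them. An answer at size $n$ is *light* if at most half of the curves in $V$ give it, counting curves without weights. Let $V_n$ be the set of curves in $V$ whose answer is light. The size $n$ is *useful* if
$$f(n)\le t\quad\text{and}\quad p(V_n)\ge\rho f(n)p(V)/t.$$

```
delete from V every curve with x ≤ e^s
while some size n is useful
    run n, and keep in V the curves that match the answer
    if this stage has seen H light answers, return HARD
    if this stage has spent at least ρe^s/2, return the forecast N
end while
return the forecast that is correct on the largest prior mass in V
```

Figure 1: Stage $s$ of the forecaster. If $V$ becomes empty, this stage and all later ones immediately forecast $N$.

No size is useful twice, so the forecaster is efficient. Its reports depend only on the hidden curve. We define them as though it never stopped on a successful run, since stopping can only reduce cost. Let
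$$\mathrm{Err}=\sum_{s\ge-1}e^s\Pr(x>e^s\text{ and stage }s\text{ returns an incorrect forecast}).$$

**Lemma 5** *Stage $s$ costs at most $\rho e^s$. At most $(\log_2K)/H$ stages are HARD, and stage $-1$ is not. Moreover,*
$$\mathrm{Err}\le4\rho E[x]+2(\mathrm{OPT}-E[x])/\sigma.$$

**Proof:** A stage spends at most $\rho e^s/2+t\le\rho e^s$. Each HARD stage reduces $|V|$ by a factor of at least $2^H$ and leaves $V$ nonempty. At stage $-1$ no size is useful, since $t<1$.

Now fix $s$ and consider the curves with $x>e^s$, of total mass $P_s$. At each point of the stage, $V$ consists of exactly those that produce the current history. Every run satisfies $f(n)p(V)\le(t/\rho)p(V_n)$, and each curve gives at most $H$ light answers. Summing over histories, the prior-weighted spending is at most $tHP_s/\rho=\rho^2e^sP_s/2$. By Markov's inequality, the curves that exhaust the budget have mass at most $\rho P_s$.

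Next consider a history at which no size is useful. Fix an optimal deterministic sampler, with cost $x_\theta+\Delta_\theta$ on curve $\theta$. Simulate it from its beginning, giving it the majority answer in $V$, until it requests a run $\hat n$ that would bring its total cost above $t$.

Each earlier run $n$ has $f(n)\le t$, so it fails on all of $V$ and has $p(V_n)<\rho f(n)p(V)/t$. In particular, the majority answer exists. These runs cost at most $t$ in total. So the simulation matches the true execution on all of $V$ except for mass at most $\rho p(V)$.

Take a matching curve with $\Delta_\theta\le t$. The run $\hat n$ must succeed on it, since otherwise the failed runs alone would cost more than $t$. Thus $x\le f(\hat n)\le x+t$. The forecast chosen in Figure 1 is at least as good as $\hat n$, so it is incorrect on mass at most $\rho p(V)+p(V\cap\{\Delta>t\})$.

The incorrect mass at stage $s$ is therefore at most $2\rho P_s+\Pr(\Delta>\sigma e^s)$. Multiply by $e^s$ and sum, using $\sum_{s:\,e^s<y}e^s\le2y$ and $E[\Delta]=\mathrm{OPT}-E[x]$. □

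### 5.2 An adaptive schedule

**Theorem 2** *There is an efficient sampler, not necessarily increasing, whose ratio on instances with $K$ curves is*
$$e-\Omega\big((\log K)^{-2/3}(\log\log K)^{-16}\big).$$

**Proof:** Assume that $K$ is large, and set
$$H=\lceil(\log_2K)^{2/3}\rceil,\quad \ell=\lceil\ln H\rceil,\quad \beta=\frac1{2000\ell^2},\quad J=\Big\lceil\ln\frac1\beta\Big\rceil,\quad \rho=\frac{\beta^2}{400}.$$
Then $2\le J\le\ell$, and at most $\sqrt H$ stages are HARD. Write $s$ for the scale of $x$. The stages through $s+1$ cost at most $5\rho x$.

Let $b$ be the number of consecutive HARD stages ending at stage $s$, with $b=0$ if stage $s$ is not HARD. Let $\alpha_1,\alpha_2,\alpha_3$ be the fractions of $E[x]$ contributed by curves with $b<J$, with $J\le b\le\ell$, and with $b>\ell$. The sampler computes these numbers and Err by simulating the forecaster on the table.

If $\mathrm{Err}>6\rho E[x]$, Lemma 5 gives $\mathrm{OPT}>(1+\rho\sigma)E[x]$. The geometric schedule then has ratio $e/(1+\rho\sigma)$. This suffices, because $\rho\sigma=\Theta(\ell^{-16}/H)$.

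So assume $\mathrm{Err}\le6\rho E[x]$. In each of three cases we obtain expected cost $(e-\Omega(\beta^2/H))E[x]$, which also suffices.

*Case 1: $\alpha_1\ge\beta$.* Here we act on the forecasts. Start with the bids $e^{i+U}$. When stage $r$ forecasts $\hat n$ with $e^r<f(\hat n)\le e^{r+J+1}$, add the bid $f(\hat n)$. Bid in increasing order, executing stage $r$ once all bids up to $e^r$ have failed. No stage after $s+1$ is reached.

The failed geometric bids have expected sum $x$. An added bid fails only if $x>e^r$ and its forecast is incorrect, so failed added bids contribute at most $e^{J+1}\mathrm{Err}$. The successful bid has expectation at most $(e-1)x$.

If $b<J$, stage $r=s-b$ returned a forecast, and $x\le e^{r+J}$. When that forecast is correct, its bid is added, and the successful bid is at most $(1+\rho)x$. The curves on which it is incorrect contribute at most $e^J\mathrm{Err}$ to $E[x]$. Since $e^J\le e/\beta$, the expected cost divided by $E[x]$ is at most
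$$e+6\rho-(e-2)\beta+(2e-2)e^J\cdot6\rho\le e-\beta/2 .$$

*Case 2: $\alpha_3\ge\beta$.* Here we run the forecaster $\ell$ scales late, when it is nearly free. Use $G(F,g)$ with
$$F=\{r+\ell:\text{stage }r\text{ is HARD}\},\qquad g=\beta/(e^2H).$$
Execute stages only as they are needed to compute the next bid. No stage after $s+1-\ell$ is needed, so the forecaster costs at most $5\rho x/H$.

We have $|F|^2\le H$, and $b>\ell$ implies $s\in F$. The set $F$ does not depend on $U$. By Lemma 1, the expected cost divided by $E[x]$ is at most
$$e+\frac e2g^2H-\frac{g\beta}e+\frac{5\rho}H=e-\Big(\frac1{2e^3}-\frac1{80}\Big)\frac{\beta^2}H\le e-\frac{\beta^2}{90H}.$$

*Case 3: $\alpha_1,\alpha_3<\beta$.* Here we restart the schedule with each block of HARD stages. Let $G_r=G(\{r,\dots,r+\ell-1\},1/(e^2\ell^2))$, with the same $U$ for all $r$. Begin with the empty bid $1/2$. After a failed bid $y$ of scale $j$, complete the stages through $j$, and let $r-1$ be the last of them that is not HARD. Then make the first bid of $G_r$ above $y$.

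Consecutive bids differ by a factor of at most $e$, so no scale is skipped. Each $G_r$ has $\tau'\le2$, so the sampler makes at most three bids per scale. Its bids therefore always sum to at most $3x+3e^{s+1}/(e-1)+ex\le11x$.

Suppose $J\le b\le\ell$, and let $r=s-b+1$. The bids through the first one of scale $r$ sum to at most $7.5e^r\le21\beta x$. After that, the sampler follows $G_r$. Since $r\le s\le r+\ell-1$, Lemma 1 bounds the expected sum of the later bids by
$$\Big(e-\frac1{2e^3\ell^2}\Big)x\le(e-49\beta)x.$$
Using $11<e+9$, the expected cost divided by $E[x]$ is at most $e+5\rho+18\beta-28\beta(1-2\beta)\le e-9\beta$. □

### 5.3 Can the exponent be improved?

In *learning parity with noise*, a source supplies independent pairs $(a,y)$ with $a$ uniform in $\mathbb F_2^d$. In the parity case, $y=a\cdot\omega$ for a hidden uniform $\omega$, flipped with probability $1/4$. In the random case, $y$ is an independent fair bit. The algorithm of Blum, Kalai and Wasserman [4] takes time $2^{O(d/\log d)}$. We use the following unproved assumption.

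**Assumption 1** *For every $\kappa>0$, no randomized algorithm running in time $2^{O(d^{1-\kappa})}$ distinguishes the two cases, with error at most $1/3$, for all large $d$.*

**Theorem 3** *Under Assumption 1, for every $\gamma>0$, no efficient sampler has ratio $e-(\log K)^{-2/3+\gamma}$ for all large $K$.*

**Proof:** We may take $\gamma<2/3$. Let
$$\kappa=\gamma/2,\qquad k=\lceil d^\kappa\rceil+1,\qquad L=\lfloor d^{(1-2\kappa)/3}\rfloor,\qquad D=kL^2.$$
Write $\varepsilon_1=\delta/(\Lambda D)$ and $\varepsilon_2=\delta^2e^{-\Lambda}$. Encode $i\in\{0,\dots,q\}$ as $\mathrm{enc}(i)\in\mathbb F_2^T$ by repeating each of its bits an odd number of times. With $T=O(\log^2d)$, majority decoding under noise $1/4$ fails with probability at most $\varepsilon_1/100$. Whether it fails depends only on the noise.

*The lock.* Split the $d$ coordinates into $k-1$ nearly equal blocks. Draw $R$ rows from the source, each consisting of $T$ pairs $(a_1,y_1),\dots,(a_T,y_T)$. A row and a value $i$ determine a string over $\Sigma=\mathbb F_2^T$ as follows.

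- For each block and each vector $v$ supported on it, one position holds $(a_1\cdot v,\dots,a_T\cdot v)$.
- A last position holds $(y_1,\dots,y_T)+\mathrm{enc}(i)$.

Thus $m=2^{O(d^{1-\kappa})}$. Let $\mu_i$ be the distribution of this string for a uniformly chosen row.

In the parity case, add the last symbol to the symbols indexed by the blocks of $\omega$. The sum is $\mathrm{enc}(i)$ plus noise. By Markov's inequality, the lock is $(k,\varepsilon_1)$-open with probability at least $0.99$.

In the random case, the string from a fresh row has the same distribution for every $i$. There are at most $(2m)^{2^{TD}}$ decision trees of depth $D$ with accepting and rejecting leaves. For each tree and each $i$, Hoeffding's inequality shows that the acceptance rate under $\mu_i$ is within $\varepsilon_2/2$ of its mean, except with probability $2e^{-R\varepsilon_2^2/2}$. By a union bound, some
$$R=O\big(2^{TD}\varepsilon_2^{-2}\ln(2mq)\big)$$
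makes the lock $(D,\varepsilon_2)$-closed with probability at least $0.99$.

*The distinguisher.* Apply Lemma 3. We have
$$\log(qR^\Lambda)=O(\Lambda TD)=O(kL^3\log^3d)=O(d^{1-\kappa/2}).$$
The instance is thus built in time $2^{O(d^{1-\kappa/2})}$. Also $K\ge q$ tends to infinity, and $\log K\le d$ for large $d$. Since $\delta=\Theta(d^{-2/3+2\gamma/3})$, the quantity $(\log K)^{-2/3+\gamma}/\delta$ tends to infinity.

For large $d$, a sampler with the stated ratio therefore costs at most $(e-2C\delta)E[x]$ when the lock is open. When the lock is closed, it costs at least $(e-C\delta)E[x]$. Simulation separates these cases in time polynomial in the size of the instance, contrary to Assumption 1. □

Theorems 1 and 3 do not depend on exact observations. Fix $\zeta>0$, and suppose each accuracy is perturbed by independent uniform noise of magnitude at most $n^{-\zeta}$. In Lemma 3, multiply all sizes by a common integer and interpolate linearly. Because the symbols occupy alternate sizes, a run still reveals at most one, so the proof of (ii) is unchanged. Noise cannot help a sampler, which could have added it itself. A polynomially large multiplier makes the noise in the windows less than half the spacing between symbols, so the sampler in (i) can round it away.

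## 6 Other related work

Without informative accuracies, our problem is online bidding, for which Chrobak et al. [6] prove that the optimal randomized competitive ratio is $e$. That lower bound reflects missing information. In Theorem 1, a nearly perfect schedule may exist, and the obstacle is computational. Lemma 2 refines the usual hard distribution, and its second-order term resembles the one de Bruijn [7] found for the finite Carleman inequality.

Angelopoulos and Simon [2] optimize bidding against a distribution under robustness constraints, and they also allow predictions to be updated over time. Their predictions are supplied to the bidder, whereas our sampler must decide which information to buy. John and Langley [12] earlier fitted learning curves during sampling in order to decide when to stop.

The closest formulation with feedback is that of Chawla et al. [5], who study min-sum set cover [8] and Pandora's box under an explicit list of correlated scenarios. They obtain logarithmic approximations in polynomial time. Our problem is a weighted special case in which success is monotone in cost, and we know of no earlier approximation threshold for it. AmaniHamedani et al. [1] prove lower bounds for efficient Bayesian stopping rules that can access the prior only by sampling. Our samplers see the entire table.

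Several ingredients are borrowed. The useful-size test is a greedy ratio rule of the kind analyzed in [8]. Following majority answers through an optimal tree is a standard argument in query learning [9, 10]. Hirahara [11] combined secret sharing with covering problems to prove hardness of learning. Koch, Strassle and Tan [13] derived hardness of weakly learning decision trees from decoding problems, which is close in spirit to the lock in Theorem 3. Splitting a parity into blocks to make it sparse is also a standard device.

## 7 Conclusion

We have shown that, with an explicit prior and free convergence detection, adaptive scheduling can be worth a factor approaching $e$, and that guaranteeing any constant part of this gain is NP-hard. For samplers that may revisit smaller sizes, the best efficient ratio under Assumption 1 is $e-(\log K)^{-2/3+o(1)}$. The improvement in Theorem 2 is far too small to matter in practice; its purpose is to locate the limit. A substantially better guarantee must rest on more structure in the curves than concavity.

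Two questions remain. One is whether an increasing sampler can achieve the same exponent. The other is whether the exponent can be shown optimal under a worst-case complexity assumption.

## References

[1] AmaniHamedani, A., Aouad, A., Işık, S., Kesselheim, T., and Saberi, A. Bayesian optimal stopping: Invincible prophets and achievable philosophers. arXiv:2611.26829, 2026.

[2] Angelopoulos, S., and Simon, B. Learning-augmented online bidding in stochastic settings. arXiv:2510.25582, 2025.

[3] Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *Journal of the ACM 45* (1998).

[4] Blum, A., Kalai, A., and Wasserman, H. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM 50* (2003).

[5] Chawla, S., Gergatsouli, E., McMahan, J., and Tzamos, C. Approximating Pandora's box with correlations. In *Proceedings of APPROX/RANDOM* (2023). arXiv:2108.12976.

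[6] Chrobak, M., Kenyon, C., Noga, J., and Young, N. E. Incremental medians via online bidding. *Algorithmica 50* (2008).

[7] de Bruijn, N. G. Carleman's inequality for finite series. *Indagationes Mathematicae 25* (1963).

[8] Feige, U., Lovász, L., and Tetali, P. Approximating min sum set cover. *Algorithmica 40* (2004).

[9] Hanneke, S. Teaching dimension and the complexity of active learning. In *Proceedings of COLT* (2007).

[10] Hegedüs, T. Generalized teaching dimensions and the query complexity of learning. In *Proceedings of COLT* (1995).

[11] Hirahara, S. NP-hardness of learning programs and partial MCSP. In *Proceedings of FOCS* (2022).

[12] John, G., and Langley, P. Static versus dynamic sampling for data mining. In *Proceedings of KDD* (1996).

[13] Koch, C., Strassle, C., and Tan, L.-Y. Fast decision tree learning solves hard coding-theoretic problems. In *Proceedings of FOCS* (2024). arXiv:2409.13096.

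[14] Lund, C., and Yannakakis, M. On the hardness of approximating minimization problems. *Journal of the ACM 41* (1994).

[15] Provost, F., Jensen, D., and Oates, T. Efficient progressive sampling. In *Proceedings of KDD* (1999).

[16] Raz, R. A parallel repetition theorem. *SIAM Journal on Computing 27* (1998).
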